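# What Signal-Dependent Weights Can and Cannot Do for Predicting Changing Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dependency of outcomes on signals drifts, one can reweight past examples, as WeCKAAR does, or merge changing predictors, as KAARCh does. We study the first approach with arbitrary nonnegative weights that may depend on all signals so far, including the current one, but not on the outcomes. For signals in a Hilbert ball, bounded outcomes and a long enough horizon $T$, we find its minimax regret up to absolute constants. In infinite dimension every weighting has linear worst-case regret against predictors that move by $T^{-2/3}$ per trial, while KAARCh tolerates $T^{-1/2-\varepsilon}$. In dimension $n$, with sufficiently slow drift, a factor $n^{1/3}$ is lost whatever model is fitted to the weighted square loss. In contrast, for a slow Gaussian random walk and well-spread signals, such as Gaussian ones, we construct weights that match the Kalman filter up to a factor depending only on the spread.

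## 1 Introduction

In many online regression tasks the rule linking the outcome to the signal does not stay fixed. Busuttil and Kalnishkan [1] proposed two remedies. WeCKAAR fits a static predictor to weighted examples, and KAARCh merges predictors that change with time. They gave a loss bound for KAARCh only and remarked on the similarity of the two prediction formulae. In their experiments the methods were nearly tied on market data but far apart on artificial data. Is weighting inherently weaker, or does it merely need better weights?

We consider all nonnegative weights computed from the signals. These include forgetting factors, sliding windows, scheduled restarts and weights that favour examples resembling the current signal.

In Sect. 3 we analyse two weightings. The first is exponential forgetting, for which we prove a loss bound for bounded kernels and outcomes. The second is new and depends on the current signal. Under slow random-walk drift with well-spread signals, its mean square error is within a dimension-free factor of the best possible.

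In Sect. 4 we turn to the worst case. For signals in a ball and long horizons, no weighting improves on exponential forgetting by more than a constant factor (Theorem 3). Consider in particular the predictors of [1], which move by $T^{-1/2-\varepsilon}$ per trial, with $0<\varepsilon\le1/2$. KAARCh has regret $O(T^{1-\varepsilon})$ against them. In infinite dimension the best weighting has regret
$$\Theta\big(\min\{T,\ T^{6(1-\varepsilon)/5}\}\big).$$
For slow drift in finite dimension, and in Gaussian and sufficiently smooth Sobolev spaces, a gap remains when kernel regression is replaced by any other model trained on the weighted square loss.

The obstruction is one of sign. Suppose that each signal has its own fixed effect and that all signals share a drifting level. The effect of a signal is best learned from its old examples, but these carry an outdated level. The natural correction is a difference in differences: add recent examples with other signals and subtract their old counterparts. Nonnegative weights, however, give the same sign to all examples with the same signal.

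## 2 Background

On trial $t=1,\dots,T$ a strategy $S$ sees a signal $x_t\in X$, predicts $\gamma_t\in\mathbb R$ and is then told the outcome $y_t$. Its loss is $L_T(S)=\sum_t(y_t-\gamma_t)^2$. Except in Sect. 3.2, $|y_t|\le1$.

### 2.1 Kernels and Changing Predictors

Let $k$ be a kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $F$, and write $k_x=k(x,\cdot)$. A changing predictor is a sequence $D=(D_1,\dots,D_T)$ in $F$. On trial $t$ it uses $f_t=D_1+\dots+D_t$, so its loss is $L_T(D)=\sum_t(y_t-f_t(x_t))^2$.

For $B\ge1$, $\delta>0$ and $1\le p\le2$, let $\mathcal C_p$ consist of the predictors with
$$\max_t\|f_t\|\le B,\qquad \sum_{t\ge2}\|D_t\|^p\le T\delta^p .$$
For $p=1$ this bounds the path length by $P=T\delta$. The class $\mathcal C_\infty\subseteq\mathcal C_2$ also requires $\|D_t\|\le\delta$ for all $t\ge2$. The *regret* of $S$ against a class is the supremum of $L_T(S)-L_T(D)$ over all data and all $D$ in the class. Strategies may know $T$ and the class.

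Taking suprema over all $m$ and all $m\times m$ kernel matrices $\mathbf K$, put
$$N(\lambda)=\sup\operatorname{tr}\mathbf K(\mathbf K+m\lambda\mathbf I)^{-1},\qquad \tau=\sup\operatorname{tr}(\mathbf K/m)^{1/2}.$$
The effective dimension $N(\lambda)$ is nonincreasing and $\lambda N(\lambda)$ is nondecreasing, so $N$ is continuous. It is at most $\min\{\dim F,1/\lambda\}$ and tends to $\dim F$ as $\lambda\to0$. Working with eigenvalues also gives
$$\tau\le\sqrt{\dim F},\qquad \tau\le\frac1\pi\int_0^\infty N(\lambda)\lambda^{-1/2}\,d\lambda. \tag{1}$$

### 2.2 KAARCh

KAARCh applies the Aggregating Algorithm [3] to changing predictors. For parameters $a_t>0$ it satisfies (see [1, Theorem 1] and [2])
$$L_T(\mathrm{KAARCh})\le L_T(D)+\sum_ta_t\|D_t\|^2+\ln\det(\mathbf I+\bar{\mathbf K}), \tag{2}$$
where $\bar K_{st}=k(x_s,x_t)\sum_{j\le\min(s,t)}1/a_j$. Related methods appear in [4, 5]. We use the following consequence of (2) for comparison.

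**Lemma 1.** *If $0<\tau<\infty$, then KAARCh with $a_1=1$ and $a_2=\dots=a_T=a=(\tau/\delta^2)^{2/3}$ has regret at most $7(\tau\delta)^{2/3}T+\tau\sqrt T+B^2$ against $\mathcal C_2$.*

*Proof.* The spectral decomposition of the matrix $(\min(s,t))_{s,t\le T}$ is $\min(s,t)=\sum_{j=1}^Tv_j(s)v_j(t)$, where
$$v_j(s)=\frac{\sin2s\vartheta_j}{\sqrt{2T+1}\,\sin\vartheta_j},\qquad\vartheta_j=\frac{(2j-1)\pi}{4T+2}.$$
Here $v_j(s)^2\le3T/j^2$. Since $\ln\det(\mathbf I+\cdot)$ is monotone and subadditive on positive semidefinite matrices,
$$\ln\det(\mathbf I+\bar{\mathbf K})\le\ln\det(\mathbf I+\mathbf K)+\sum_j\ln\det\Big(\mathbf I+\frac{3T}{aj^2}\mathbf K\Big)\le\tau\sqrt T+\pi\sqrt{3/a}\,\tau T.$$
The last step uses $\ln(1+u^2)\le u$ and $\sum_j\ln(1+u^2/j^2)\le\pi u$ for $u\ge0$. Substitute this in (2). ∎

### 2.3 WeCKAAR and Weighted Learners

On trial $t$ WeCKAAR predicts $f(x_t)$, where $f\in F$ minimises
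$$a\|f\|^2+bf(x_t)^2+\sum_{s<t}d_s(y_s-f(x_s))^2. \tag{3}$$
A *weighting* chooses $a>0$, $b\ge0$ and $d_1,\dots,d_{t-1}\ge0$ afresh on every trial, as arbitrary functions of $x_1,\dots,x_t$. It is *global* if $a$ and the $d_s$ do not depend on $x_t$. By the Sherman–Morrison formula, the only effect of $b$ is to multiply the prediction by a number in $(0,1]$ that does not depend on the outcomes.

A *weighted learner* chooses the $d_s$ in the same way. It then predicts an arbitrary measurable function of the signals and of the sums
$$\sum_{s<t:\ x_s=x}d_sy_s,\qquad x\in X. \tag{4}$$
These sums determine the weighted square loss of every function on $X$, up to a common additive constant. Weighted learners therefore include the minimisers of this loss over any class of functions of the signal, with any penalty that does not involve the outcomes.

### 2.4 Earlier Work on Forgetting

Exponential forgetting has long been compared with the Kalman filter and with gradient methods on stationary random signals [6, 7]. For arbitrary data in $\mathbb R^n$, Jacobsen and Cutkosky [8] obtained regret of order $n\ln T+\sqrt{nTP}$ by discounting, with variation measured through the losses. Rokhlin [9] used their method to obtain $O(T^{2/3}P^{1/3}+\sqrt T\ln T)$ for kernels, and bounds for particular kernels are given in [10].

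Other methods do better in terms of path length. For bounded predictors, gradient methods achieve $O(\sqrt{T(1+P)})$ [11], and Li et al. [12] achieve $n+n^{1/3}T^{1/3}P^{2/3}$ up to logarithms. These results leave open whether other weights would close the gap.

The closest negative result we know is that forecasters linear in the outcomes are suboptimal for scalar sequences of bounded variation [13]. It cannot separate WeCKAAR from KAARCh, since both are linear in the outcomes.

### 2.5 Two Tools

Call a random variable *standard* if it has density $\cos^2(\pi u/2)$ on $[-1,1]$. It has mean zero and Fisher information $\pi^2$. The next lemma is a form of the van Trees inequality [14].

**Lemma 2.** *Let $U$ have independent coordinates, each Gaussian or a multiple of a standard variable, with Fisher informations $I_j$. Let $\Lambda$ be linear and let $\gamma$ be constant on lines parallel to $w\ne0$. Then*
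$$\mathbb E(\gamma(U)-\Lambda(U))^2\ge\Lambda(w)^2\Big/\sum_jI_jw_j^2.$$

*Proof.* We may assume $\mathbb E\gamma(U)^2<\infty$. Let $Z$ be the derivative of the log-density in direction $w$, so that $\mathbb EZ^2=\sum_jI_jw_j^2$. Integration along lines parallel to $w$ gives $\mathbb E\gamma(U)Z=0$ and $\mathbb E\Lambda(U)Z=-\Lambda(w)$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.** *If $1\le m<N(\lambda)/4$, then some $m$ signals have kernel matrix $\mathbf K\succeq m\lambda\mathbf I$.*

*Proof.* We use the restricted invertibility theorem of Spielman and Srivastava [15] in the following form. An $\ell\times\ell$ matrix $0\preceq\mathbf M\preceq\mathbf I$ has a principal submatrix of order $\lfloor\operatorname{tr}\mathbf M/4\rfloor$ with all eigenvalues at least $\operatorname{tr}\mathbf M/(4\ell)$.

Choose an $\ell\times\ell$ kernel matrix $\mathbf K_0$ such that $\mathbf M=\mathbf K_0(\mathbf K_0+\ell\lambda\mathbf I)^{-1}$ has trace above $4m$. The claim follows because $\mathbf K_0\succeq\ell\lambda\mathbf M$. ∎

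## 3 Methods

We describe two weightings. The first ignores the signals, and the second is recomputed for each new signal.

### 3.1 Exponential Forgetting

Given $H\ge2$ and $\lambda>0$, put $\beta=1-1/H$ and use $d_s=\beta^{t-s}$, $b=1$ and $a=H\lambda$ in (3). Call this strategy $S$.

**Theorem 1.** *If $|y_t|\le1$ and $\|f_t\|\le B$ for all $t$, where $B\ge1$, then*
$$L_T(S)\le L_T(D)+6\sum_{t\ge2}\min\{H\|D_t\|,H^2\|D_t\|^2\}+4B^2\lambda(T+H)+\frac{2TN(\lambda)}H+\frac1\lambda .$$

The proof starts from a discounted potential, as in [8]. It then replaces $D$ by an unbiased random predictor, an idea used for switching sequences in [16].

*Proof.* Define
$$Q_t(f)=\sum_{s\le t}\beta^{t-s}(y_s-f(x_s))^2,\qquad\Phi_t=\min_f\,\big(a\|f\|^2+Q_t(f)\big),$$
$$V_t=\sum_{s\le t}\beta^{t-s}k_{x_s}\otimes k_{x_s},\qquad h_t=\langle k_{x_t},(a+V_t)^{-1}k_{x_t}\rangle.$$
Let $\hat\gamma_t$ and $\Phi_t^-$ be the prediction and the minimum in (3) with $b=0$. The rank-one update formulae give $\gamma_t=(1-h_t)\hat\gamma_t$ and $\Phi_t-\Phi_t^-=(1-h_t)(y_t-\hat\gamma_t)^2$. Also $\Phi_t^-\ge\beta\Phi_{t-1}$. By convexity,
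$$(y_t-\gamma_t)^2\le(1-h_t)(y_t-\hat\gamma_t)^2+h_ty_t^2\le\Phi_t-\beta\Phi_{t-1}+h_t.$$
With $\pi_t=1/H$ for $t<T$ and $\pi_T=1$, we get
$$L_T(S)\le\sum_t\pi_t\Phi_t+\sum_th_t. \tag{5}$$

*The second sum.* Let $\Psi(V)=\ln\det(1+V/a)$. Then $h_t\le-\ln(1-h_t)=\Psi(V_t)-\Psi(\beta V_{t-1})$. The weights in $V_t$ total at most $H$, so approximating them by rationals gives $\operatorname{tr}V_t(a+V_t)^{-1}\le N(\lambda)$. Hence
$$\Psi(V_t)-\Psi(\beta V_t)\le N(\lambda)\ln(1/\beta)\le2N(\lambda)/H.$$
Since $\Psi(V_T)\le H/a$, it follows that $\sum_th_t\le2TN(\lambda)/H+1/\lambda$.

*Small steps.* For $2\le j\le T$ let $D_j'=D_j$ if $\|D_j\|\le1/H$, and $D_j'=0$ otherwise. Put $D_j''=D_j-D_j'$ and $D'_{T+1}=0$. For $s\le t$ define
$$u_t=f_t-(H-1)D'_{t+1},\qquad u_{s,t}=u_t-\sum_{s<j\le t}D_j'',\qquad M_t=\sum_{s\le t}\beta^{t-s}(y_s-u_{s,t}(x_s))^2.$$
Fix $s$ and draw $t\in\{s,\dots,T\}$ with probabilities $\pi_t\beta^{t-s}$. Then
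$$u_{s,t}-f_s=\sum_{j=s+1}^T\xi_jD_j',\qquad\xi_j=\mathbf 1[t\ge j]-(H-1)\mathbf 1[t=j-1].$$
The $\xi_j$ are martingale differences with $\mathbb E\xi_j^2=(H-1)\beta^{j-1-s}$. Taking the expected square loss and summing over $s$ gives
$$\sum_t\pi_tM_t\le L_T(D)+H^2\sum_j\|D_j'\|^2.$$

*Large steps.* Minkowski's inequality gives $\sqrt{Q_t(u_t)}\le\sqrt{M_t}+e_t$, where $e_t=\sqrt H\sum_{j\le t}\beta^{(t-j)/2}\|D_j''\|$. Moreover $Q_t(0)\le H$ and $\|u_t\|\le2B$. Using the better of $u_t$ and $0$, we obtain
$$\Phi_t\le4aB^2+M_t+2\sqrt H\,e_t.$$
Finally, $\sum_t\pi_t\le T/H+1$ and $\sum_{t\ge j}\pi_t\beta^{(t-j)/2}\le3$. Substitute these bounds in (5). ∎

**Corollary 1.** *Let $0<r\le1$ and $T\ge B^2/r^2$. Suppose that $\max\{1,N(r/B^2)\}\le M\le B^2/r$ and $(M\delta)^{p/(p+1)}\le r$. Then exponential forgetting with $\lambda=r/B^2$ and $H=2M/r$ has regret at most $38rT$ against $\mathcal C_p$.*

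*Proof.* We have $\min\{u,u^2\}\le u^p$ and $(H\delta)^p\le4r$. Theorem 1 therefore bounds the regret by $29rT+9B^2/r$. ∎

### 3.2 Weights That Depend on the Current Signal

Here we take a noisy, multidimensional version of the artificial data of [1]. The signals in $\mathbb R^n$ are fixed and the kernel is linear. The outcome $y_t$ is $\langle\theta_t,x_t\rangle$ plus $\mathcal N(0,1)$ noise. The vector $\theta_t$ is a random walk with $\theta_1\sim\mathcal N(0,q_1\mathbf I)$ and steps $\mathcal N(0,q\mathbf I)$, where $q,q_1>0$ are known. The initial vector, the steps and the noises are independent.

The *risk* of a prediction $\gamma_T$ is $\mathbb E(\gamma_T-\langle\theta_T,x_T\rangle)^2$. The Kalman filter minimises it over all strategies, KAARCh included.

Let $\Sigma$ be positive definite, $0<\eta\le1$ and $z_s=\Sigma^{-1/2}x_s$. A block of $\ell$ consecutive signals is *$(\Sigma,\eta)$-spread* if, for all unit vectors $u,v$,
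$$\Big|\frac1\ell\sum_s\langle u,z_s\rangle\langle v,z_s\rangle-\langle u,v\rangle\Big|\le\eta,\qquad\frac1\ell\sum_s|\langle u,z_s\rangle\langle v,z_s\rangle|\ge2\eta. \tag{6}$$
The first condition says that the block has covariance close to $\Sigma$. The second is the stability condition of real phase retrieval [17].

Let $\omega_1\ge\dots\ge\omega_n$ be the eigenvalues of $(q\Sigma)^{1/2}$.

**Theorem 2.** *Suppose that $\ell\omega_1\le1$ and that trial $T$ is immediately preceded by at least $2/(\eta\ell\omega_n)$ consecutive $(\Sigma,\eta)$-spread blocks of length $\ell$. Then for every $x_T$ there are nonnegative weights, not depending on the outcomes, for which the risk of WeCKAAR is at most $C/\eta$ times that of the Kalman filter. The constant $C$ is absolute.*

*Proof.* Work in an eigenbasis of $\Sigma$, and replace $x_t$ by $z_t$ and $\theta_t$ by $\Sigma^{1/2}\theta_t$. Coordinate $j$ of each step now has variance $\omega_j^2$. Write $\xi=z_T$. We use $b=0$, so by scaling we may assume $\|\xi\|=1$. Put $R=\sum_j\omega_j\xi_j^2$. By (6), within a block
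$$\sum_s\langle u,z_s\rangle^2\le2\ell\|u\|^2,\qquad\Big\|\sum_s\alpha_sz_s\Big\|^2\le2\ell\sum_s\alpha_s^2. \tag{7}$$

*Every strategy has risk at least $R/9$.* Consider the path $v_{t,j}=\omega_j\xi_j(1-\omega_j(T-t))_+$, with steps $\Delta_t=v_t-v_{t-1}$. It vanishes at $t=1$ and before the spread blocks, and it satisfies
$$\langle v_T,\xi\rangle=R,\qquad\sum_t\Delta_{t,j}^2\le\omega_j^3\xi_j^2,\qquad\sum_{s<T}\|v_s\|^2\le R.$$
In each block, write $v_s$ as its first value, which has the least norm, plus steps. Minkowski's inequality and (7) give
$$\sum_{s<T}\langle v_s,z_s\rangle^2\le4\sum_{s<T}\|v_s\|^2+4\ell^2\sum_t\|\Delta_t\|^2\le8R.$$
Adding $v$ to the walk and subtracting $\langle v_s,z_s\rangle$ from the noises leaves the past outcomes unchanged. Lemma 2 now bounds the risk below by $R^2/(R+8R)$.

*Splitting the signal.* Put $\kappa=\eta/5$ and $G_j=\xi_1^2+\dots+\xi_j^2$. Group the coordinates into
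$$J_0=\{j:G_j>\kappa^2\},\qquad J_i=\{j:4^{-i}\kappa^2<G_j\le4^{1-i}\kappa^2\}\quad(i\ge1).$$
From now on $i$ ranges over the nonempty groups, which include $J_0$. Let $\xi^{(i)}$ be the restriction of $\xi$ to $J_i$. Let $\Omega_i=\max_{j\in J_i}\omega_j$, which is nondecreasing in $i$.

The step function equal to $\omega_j$ on $(G_{j-1},G_j]$ has integral $R$ and is at least $\Omega_i$ on $(4^{-i-1}\kappa^2,4^{-i}\kappa^2]$. Thus
$$\sum_i4^{-i}\Omega_i\le4R/(3\kappa^2). \tag{8}$$
For $i\ge1$ let $c_i=2^{-i-1}$ and $w_i=\xi^{(i)}+c_i\xi^{(0)}$. Let $c_0=1-\sum_{i\ge1}c_i\ge1/2$ and $w_0=c_0\xi^{(0)}$. We have $\|\xi-\xi^{(0)}\|\le\kappa$, and $\|\xi^{(i)}\|\le4\kappa c_i$ for $i\ge1$. Hence
$$\sum_iw_i=\xi,\qquad\|w_i/c_i-\xi\|\le\eta.$$

*The weights.* In a spread block consider the convex set
$$\Big\{\frac1\ell\sum_s\rho_s\langle\xi,z_s\rangle z_s:\ 0\le\rho_s\le2\Big\}.$$
By (6), its support function at a unit vector $u$ is at least $\langle u,\xi\rangle+\eta$. It therefore contains the ball of radius $\eta$ about $\xi$. In every block choose coefficients $\rho_s^{(i)}$ that represent $w_i/c_i$.

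Let $H_i=\ell\lceil1/(\eta\ell\Omega_i)\rceil$. These numbers are nonincreasing in $i$ and lie between $1/(\eta\Omega_i)$ and $2/(\eta\Omega_i)$. Define
$$d_s=\sum_i\frac{c_i}{H_i}\rho_s^{(i)}\mathbf 1[s\ge T-H_i],\qquad\alpha_s=d_s\langle\xi,z_s\rangle. \tag{9}$$
Then $\sum_s\alpha_sz_s=\sum_iw_i=\xi$. Taking the inner product of the normal equations with $\xi$ shows that least squares with weights $d_s$ predicts $\sum_s\alpha_sy_s$.

*The risk.* With $u_s=\sum_{s'\le s}\alpha_{s'}z_{s'}$, this prediction has risk
$$\|\alpha\|^2+\sum_{s<T}\sum_j\omega_j^2u_{s,j}^2. \tag{10}$$
Since $\sum_{i'\ge i}c_{i'}\le2c_i$ and $c_i\le2^{-i}$, inequalities (7) and (8) give
$$\|\alpha\|^2\le8\sum_{i,i'}\frac{c_ic_{i'}}{\max(H_i,H_{i'})}\le32\sum_i\frac{c_i^2}{H_i}\le32\eta\sum_i4^{-i}\Omega_i=O(R/\eta).$$
Split $u_s$ into the sum over earlier blocks and the partial sum over its own block. For $j\in J_i$, coordinate $j$ of the first part is at most $|\xi_j|$ in absolute value and vanishes unless $s\ge T-H_i$. Its coordinates outside all groups vanish. The second part is bounded by (7). So the double sum in (10) is at most
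$$2\sum_iH_i\sum_{j\in J_i}\omega_j^2\xi_j^2+4\ell^2\omega_1^2\|\alpha\|^2\le4R/\eta+4\|\alpha\|^2.$$
The risk is therefore $O(R/\eta)$. As $a\to0$, the coefficients of WeCKAAR in the original coordinates converge to $\alpha$, so a small positive $a$ gives the same bound. ∎

Suppose the signals are independent $\mathcal N(0,\Sigma)$. Then $\mathbb E|\langle u,z_s\rangle\langle v,z_s\rangle|\ge2/\pi$ for unit $u,v$. By the uniform law of large numbers, a block is $(\Sigma,1/4)$-spread with probability tending to one as $\ell\to\infty$. With $\ell=\lfloor1/\omega_1\rfloor$, the number of blocks needed stays bounded as $q\to0$. Thus, once there are enough past trials, weighting is within an absolute constant of the Kalman filter with probability tending to one.

For such signals $\sum_j\omega_j\xi_j^2$ has mean $\sqrt q\operatorname{tr}\Sigma^{1/2}$. The classical slow-drift approximation for the best exponential forgetting is $\sqrt{qn\operatorname{tr}\Sigma}$ [6, 7], which can be larger by a factor of order $\sqrt n$.

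**Implementation Notes.** Computing (9) takes one linear feasibility problem for each block and group. As in local regression [18], the weights depend on the point of prediction. Here they serve to give different directions different lengths of memory.

## 4 Worst-Case Results

We first treat the unit ball, which contains the features of every kernel with $k(x,x)\le1$, and then individual kernels. The proofs are in Sects. 4.3 and 4.4.

### 4.1 The Unit Ball

**Theorem 3.** *Let $k$ be the linear kernel on the unit ball of a Hilbert space of dimension $n\le\infty$. Let $1\le p\le2$, $B\ge1$, $\delta>0$ and*
$$r=\min\big\{1,\ (n\delta)^{p/(p+1)},\ (B^2\delta)^{p/(2p+1)}\big\}.$$
*Suppose that $T\ge512B^2/r^3$, or that $p=2$ and $T\ge64B^2/r^2$. Then the infimum over all weightings of WeCKAAR's regret against $\mathcal C_p$ lies between $crT$ and $38rT$, where $c>0$ is an absolute constant.*

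*For $p=2$ the lower bound holds against $\mathcal C_\infty$. If in addition $\delta\le1/(3n^4)$, it holds for every weighted learner.*

For $B=1$, $n=\infty$ and path length $512\le P\le T$, the best weighting thus has regret $\Theta(T^{2/3}P^{1/3})$. This is the rate obtained in [9], and no choice of weights in (3) brings it down to the $\sqrt{TP}$ of gradient methods.

**Corollary 2.** *Let $n=\infty$ and fix $0<\varepsilon\le1/2$. Against predictors with $\|D_1\|\le1$ and $\|D_t\|\le T^{-1/2-\varepsilon}$ for $t\ge2$, the infimum over all weightings of WeCKAAR's regret is $\Theta(\min\{T,T^{6(1-\varepsilon)/5}\})$ as $T\to\infty$.*

KAARCh's regret against this class is $O(T^{1-\varepsilon})$ [1, Corollary 1], which is $o(T)$ for every $\varepsilon>0$. Weighting achieves $o(T)$ exactly when $\varepsilon>1/6$.

### 4.2 Individual Kernels

**Theorem 4.** *Suppose that $F$ is infinite-dimensional and contains a function bounded below by a positive constant. Fix $p$ and $B$, and let $r$ solve*
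$$r=\big(\delta N(r/B^2)\big)^{p/(p+1)}.$$
*For all sufficiently small $\delta$ and all $T\ge T_0(\delta)$, exponential forgetting has regret at most $38rT$ against $\mathcal C_p$. The following lower bounds also hold, with $c>0$ independent of $\delta$ and $T$.*

1. *Suppose $N(\lambda/\Gamma)\ge2N(\lambda)$ for some $\Gamma>1$ and all small $\lambda$. Then every global weighting has regret at least $crT$.*
2. *Suppose $N(\lambda^2)\le\Gamma N(\lambda)$ for some $\Gamma>1$ and all small $\lambda$. Then every weighting has regret at least $crT$. For $p=2$, so does every weighted learner.*
3. *Suppose $p=2$ and $N(\lambda)=\Omega(\lambda^{-1/(2\nu)})$ as $\lambda\to0$, where $\nu>0$. Then every weighted learner has regret at least $c\delta^{(4\nu+2)/(6\nu+5)}T$.*

On $[0,1]^n$ the Gaussian RBF kernel has $N(\lambda)\asymp\Lambda(\lambda)^n$, where $\Lambda(\lambda)=\ln(1/\lambda)/\ln\ln(1/\lambda)$. The Sobolev space of smoothness $\nu n$, with $\nu>1/2$, has $N(\lambda)\asymp\lambda^{-1/(2\nu)}$. These standard orders come from Taylor and piecewise polynomial approximation for the upper bounds, and from interpolation on grids for the lower bounds. By (1), $\tau$ is finite for the RBF kernel and for $\nu>1$. Table 1 compares the resulting rates with Lemma 1.

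**Table 1.** Regret per trial against $\mathcal C_2$, for fixed $B$, small $\delta$ and large $T$. Constants in the last three rows depend on the kernel.

| Kernel | KAARCh | Weighting | Lower bound covers |
|---|---|---|---|
| Linear, dimension $n$ | $O(n^{1/3}\delta^{2/3})$ | $\Theta(n^{2/3}\delta^{2/3})$ | all weighted learners |
| RBF | $O(\delta^{2/3})$ | $\Theta(\Lambda(\delta)^{2n/3}\delta^{2/3})$ | all weighted learners |
| Sobolev, $\nu>1$ | $O(\delta^{2/3})$ | $\Theta(\delta^{2\nu/(3\nu+1)})$ | global weightings |
| Sobolev, $\nu>1$ | $O(\delta^{2/3})$ | $\Omega(\delta^{(4\nu+2)/(6\nu+5)})$ | all weighted learners |

### 4.3 Fixed Effects with a Drifting Level

All the lower bounds come from one construction.

**Lemma 4.** *Let $z_1,\dots,z_m\in X$ have kernel matrix $\mathbf K\succeq\mu\mathbf I$ with $\mu>0$. Let $g\in F$ satisfy $\|g\|\le1$ and $g(z_j)\ge g_0>0$ for all $j$. Suppose that*
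$$\sigma=\min\{1,B^2\mu/m\},\qquad0<\rho\le\min\{\sigma,(m\delta)^{p/(p+1)}\},$$
*and that $T\ge16m/\rho^2$, or $p=2$ and $T\ge8m/\rho$. Then the regret against $\mathcal C_p$ (against $\mathcal C_\infty$ if $p=2$) is at least $c\rho T$ for:*

- *(a) every weighting, if $\mathbf K^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums;*
- *(b) every weighting, if $\rho\le\sigma/m$;*
- *(c) every global weighting, if $\operatorname{tr}\mathbf K(\mathbf K+\Gamma\mu\mathbf I)^{-1}<m/4$ for some $\Gamma\ge1$;*
- *(d) every weighted learner, if $p=2$ and $\rho\le\sigma/m$.*

*The constant $c>0$ depends only on $g_0$ and, in (c), on $\Gamma$.*

*Proof.* Let $\ell=\lceil1/\rho\rceil\le2/\rho$, so that $\ell^{p+1}(m\delta)^p\ge1$. Divide the trials into epochs of length $H=4\ell m$ and a shorter remainder.

*The data.* Draw the signals independently and uniformly from $z_1,\dots,z_m$. Independently of them, take independent standard variables $U_j,U_e',U_t''$. Let $f$ be the function of least norm with $f(z_j)=\sqrt\sigma\,U_j/3$. Then $\|f\|^2\le m\sigma/(9\mu)\le B^2/9$.

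On the $u$th trial of epoch $e$ put
$$f_t=f+\zeta_e\,(1-|1-2u/H|)\,g,$$
and in the remainder put $f_t=f$. The outcomes are $y_t=f_t(x_t)+U_t''/3$. The amplitudes $\zeta_e$ are chosen as follows.

- If $p=2$, let $\zeta_e=U_e'/(3\sqrt\ell)$. Then $\|D_t\|\le1/(m\ell^{3/2})\le\delta$ for $t\ge2$.
- If $p<2$, let $\zeta_e=U_e'/3$ on one uniformly random residue class of epochs modulo $\ell$, and $\zeta_e=0$ elsewhere. There are at least $\ell$ epochs, so at most $2T/\ell$ trials are affected. Hence $\sum_{t\ge2}\|D_t\|^p\le(2T/\ell)(6m\ell)^{-p}\le T\delta^p$.

In both cases $|y_t|\le1$ and $\|f_t\|\le B$. The $\zeta_e$ are centred and uncorrelated, with variance of order $\rho$.

The expected regret equals $\sum_t\mathbb E(\gamma_t-f_t(x_t))^2$. At least $T/4$ trials lie in the middle half of an epoch, so it suffices to bound each corresponding term below by $c\rho$.

Fix such a trial $t$ and condition on the signals, with $x_t=z_i$. Let $\psi_s$ be the factor $1-|1-2u/H|$ in the current epoch and zero outside it, so that $\psi_t\ge1/2$. Let $n_j$ count the earlier trials of this epoch with signal $z_j$, so that $\sum_jn_j\le4\ell m$.

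Let $\bar y_j$ and $\varphi_j\in[0,1]$ be the $d_s$-weighted means of $y_s$ and of $\psi_sg(z_j)$ over all past trials with signal $z_j$. Both are set to zero if the total weight of these trials is zero.

*Case (d).* Make three simultaneous changes:

- increase the current $\zeta_e$ by $1$;
- decrease $f(z_j)$ by $\varphi_j$ for every $j\ne i$;
- decrease the noise by $\psi_sg(z_i)$ on every past trial with signal $z_i$.

The sums (4) do not change, whereas $f_t(x_t)$ changes by at least $g_0/2$. Lemma 2 bounds the conditional error below by
$$\frac{g_0^2/4}{9\pi^2(\ell+m/\sigma+n_i)}.$$
Here $m/\sigma\le1/\rho$ and $\mathbb En_i\le4\ell$. Jensen's inequality gives the claim.

*The error of WeCKAAR.* Let $w_j$ be the total weight of $z_j$ divided by $a$, and put $\mathbf W=\operatorname{diag}(w_j)$. With $b=0$, the fitted values at $z_1,\dots,z_m$ are $\mathbf M\bar y$, where
$$\mathbf M=(\mathbf K^{-1}+\mathbf W)^{-1}\mathbf W.$$
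Hence $\gamma_t=\sum_jA_{ij}\bar y_j$, where $A_{ij}=\chi_iM_{ij}$ and $0<\chi_i\le1$. Define
$$P_i^2=(1-A_{ii})^2+\sum_{j\ne i}A_{ij}^2,\qquad Q_i=|A_{ii}\varphi_i|,\qquad Z_i=\Big|\sum_jA_{ij}\varphi_j-\psi_tg(z_i)\Big|.$$
Writing $\gamma_t=\sum_s\alpha_sy_s$, we have $Q_i^2\le n_i\sum_s\alpha_s^2$. The fixed effects, the noises and the amplitudes contribute uncorrelated errors. So the conditional mean square error is at least an absolute constant times
$$E_i=\sigma P_i^2+\frac{Q_i^2}{n_i+1}+\rho Z_i^2. \tag{11}$$

*Cases (a) and (b).* In (a), $\mathbf K^{-1}+\mathbf W$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Thus $\mathbf M$ has nonnegative entries and, coordinatewise,
$$\mathbf M\mathbf 1=\mathbf 1-(\mathbf K^{-1}+\mathbf W)^{-1}\mathbf K^{-1}\mathbf 1\le\mathbf 1.$$
It follows that $\sum_{j\ne i}|A_{ij}|\le1-A_{ii}\le P_i$. In (b) we use $\sum_{j\ne i}|A_{ij}|\le\sqrt m\,P_i$. In both cases
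$$g_0/2\le Z_i+Q_i+\sqrt{\sigma/\rho}\,P_i\le\sqrt{(2/\rho+n_i+1)E_i}.$$
Jensen's inequality again gives the claim.

*Case (c).* Now $\mathbf W$, $\mathbf M$ and $\varphi$ do not depend on $i$. Put $\vartheta=g_0/(18\Gamma)\le1/18$, and call $i$ *good* if $P_i,Q_i,Z_i\le\vartheta$. For good $i$,
$$M_{ii}\ge A_{ii}\ge\tfrac12,\qquad\varphi_i\le2\vartheta,\qquad(\mathbf M\varphi-\varphi)_i\ge g_0/2-3\vartheta\ge g_0/3.$$
Suppose that at most $\vartheta^2m$ indices are not good. Then $\|\varphi\|^2\le5\vartheta^2m$. The matrix
$$\mathbf W(\mathbf I-\mathbf M)=\mathbf K^{-1}-\mathbf K^{-1}(\mathbf K^{-1}+\mathbf W)^{-1}\mathbf K^{-1}$$
lies between $0$ and $\mathbf I/\mu$. Applying it to $\varphi$ gives
$$\sum_{i\text{ good}}w_i^2\le\frac{45\vartheta^2m}{g_0^2\mu^2}<\frac m{4\Gamma^2\mu^2}.$$
So the set $J$ of good indices with $w_i\le1/(\Gamma\mu)$ has at least $m/2$ elements. Let $\mathbf W_J$ be $\mathbf W$ with the other entries set to zero. Then
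$$\frac m4\le\sum_{i\in J}M_{ii}\le\operatorname{tr}\mathbf W_J(\mathbf K^{-1}+\mathbf W_J)^{-1}=m-\operatorname{tr}\mathbf K^{-1}(\mathbf K^{-1}+\mathbf W_J)^{-1}\le\operatorname{tr}\mathbf K(\mathbf K+\Gamma\mu\mathbf I)^{-1},$$
contrary to the assumption.

Hence more than $\vartheta^2m$ indices are not good. At most $\vartheta^2m/2$ indices have $n_i>8\ell/\vartheta^2$. With probability at least $\vartheta^2/2$, the current index is therefore not good and has $n_i\le8\ell/\vartheta^2$. For such an index, (11) gives $E_i\ge\vartheta^4\rho/17$. ∎

### 4.4 Proofs of the Main Results

*Proof of Theorem 3.* If $r=1$, zero weights give regret at most $T$. Otherwise apply Corollary 1 with $M=\min\{n,B^2/r\}$.

For the lower bound let $m=\min\{n,\lceil B^2/r\rceil\}\le2B^2/r$. Choose unit vectors $z_1,\dots,z_m$ with
$$\mathbf K=\tfrac12(\mathbf I+\mathbf 1\mathbf 1'),\qquad\mathbf K^{-1}=2\Big(\mathbf I-\frac{\mathbf 1\mathbf 1'}{m+1}\Big).$$
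Then $\mu=1/2$. The least-norm function with $g(z_j)=1/\sqrt2$ for all $j$ has $\|g\|^2=m/(m+1)$. We also have $\sigma\ge r/4$ and $(m\delta)^{p/(p+1)}\ge r$. So Lemma 4(a) applies with $\rho=r/4$.

If $p=2$ and $\delta\le1/(3n^4)$, then $r\le1/(2n^2)\le\sigma/m$, and Lemma 4(d) applies as well. ∎

*Proof of Corollary 2.* Let $\delta=T^{-1/2-\varepsilon}$ and $p=2$. For $B\asymp T\delta$ we have $r\asymp\min\{1,T^{(1-6\varepsilon)/5}\}$ and $B^2/r^2=o(T)$. The class is contained in $\mathcal C_2$ with $B=1+T\delta$, which gives the upper bound.

For the lower bound take $B=\max\{1,T\delta/2\}$ and begin with $\lceil T/2\rceil$ trials whose signals and outcomes are zero. These affect neither the losses nor the minimiser of (3). During them the predictor can reach any function of norm at most $B$. Apply the lower bound for $\mathcal C_\infty$ to the remaining trials. ∎

*Proof of Theorem 4.* Continuity and monotonicity of $N$ show that $r$ is well defined. Since $N(\lambda)\le1/\lambda$, we have $r\to0$ as $\delta\to0$. Put $\lambda_*=r/B^2$, so that $N(\lambda_*)\to\infty$. The upper bound is Corollary 1 with $M=N(\lambda_*)$.

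For small $\lambda$, Lemma 3 supplies $m=\lfloor N(\lambda)/5\rfloor\ge N(\lambda)/10$ signals with $\mu=m\lambda$ and $\sigma=B^2\lambda$. Let $g$ be the normalised positive function.

For part 1 take $\lambda=\lambda_*$ and $\rho=r/10$. Then
$$\operatorname{tr}\mathbf K(\mathbf K+\Gamma^6\mu\mathbf I)^{-1}\le N(\Gamma^6\lambda)\le N(\lambda)/64<m/4,$$
so Lemma 4(c) applies with $\Gamma^6$ in place of $\Gamma$.

For part 2 take $\lambda=\sqrt{\lambda_*}$ and $\rho=r/(10\Gamma)$. Then $m\ge N(\lambda_*)/(10\Gamma)$ and $\sigma/m\ge B^2\lambda^2=r$. So Lemma 4(b) applies, as does Lemma 4(d) when $p=2$.

For part 3 take instead $m=\lceil\delta^{-2/(6\nu+5)}\rceil$ and $\lambda=c'm^{-2\nu}$, with $c'$ small enough that $N(\lambda)>4m$. Both $\sigma/m$ and $(m\delta)^{2/3}$ are then of order $\delta^{(4\nu+2)/(6\nu+5)}$. Apply Lemmas 3 and 4(d). ∎

## 5 Discussion

KAARCh has a worst-case advantage that no weighting computed from the signals removes. The advantage needs more than one dimension. In dimension one, minimising over the earlier values of a changing predictor only rescales the accumulated quadratic loss, so KAARCh is itself WeCKAAR with suitable weights. The gap on the one-dimensional artificial data of [1] was therefore not inherent in weighting.

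The signals in our lower bounds are linearly independent points that recur, as with a categorical feature and an intercept. With at least two such points, the second condition in (6) fails. When signals are well spread and the drift is a slow random walk, Theorem 2 shows that weights depending on the current signal are optimal up to a dimension-free factor.

Our lower bounds do not cover weights chosen from the outcomes, combinations of several weighted fits, or models that take time as an input. For Sobolev kernels, the exact rates of non-global weightings and of general weighted learners remain open. They lie between the last two rows of Table 1.
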